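# Equilibria in Sequential Allocation with Copies and Matroid Ranks: Existence and PPAD-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents have additive utilities, a pure Nash equilibrium of sequential allocation can be found in linear time. That result does not cover items with several copies, such as the seats of a course. We prove that an exact pure equilibrium exists for every picking sequence whenever each utility is a sum, over disjoint groups of items, of nondecreasing concave functions of matroid ranks. This includes copies with diminishing returns and all matroid rank utilities. In our equilibrium all agents report the same ranking. Its outcome is Pareto optimal with respect to pairwise comparisons among assignments with the same bundle sizes, and under round-robin it is envy-free up to one item. Given polynomial-time independence tests for the matroids, finding a unanimous equilibrium is PPAD-complete. Finding *any* pure equilibrium is PPAD-hard already for two rounds of round-robin with at most two copies of each item. Finally, in the continuum model of the Harvard Business School course draft, it is PPAD-hard to approximate the run-out times of an equilibrium to within 1/100.

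## 1 Introduction

In *sequential allocation*, agents submit rankings of indivisible items and are served according to a fixed picking sequence. At each of his turns, an agent receives the first remaining item on his list. The mechanism can be manipulated, and students do manipulate the version used to assign courses at Harvard Business School [7]. To predict its outcome, one needs to know whether the reporting game has a pure Nash equilibrium (PNE), and whether one can be found.

For additive utilities, Aziz, Goldberg and Walsh [4] settled both questions with the *bluff profile*: run the mechanism truthfully, and let everybody report the order in which the items were taken. Amanatidis et al. [3] extended this to cancelable utilities, for which adding the same item to two bundles cannot create a new strict preference. For submodular utilities under round-robin, they showed that a greedy bluff profile is a 1/2-approximate equilibrium and that exact equilibria may fail to exist. Other work concerns the fairness of equilibria [1, 2] and the extensive form game, in which agents pick one item at a time [11, 13, 14].

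These results leave out a basic feature of course allocation. A course has several seats, and a student has no use for a second one. Such utilities are not cancelable, and the truthful outcome need not be the outcome of any equilibrium (Example 1). An agent should postpone a course whose seats will last, but whether they last depends on what the others postpone. To our knowledge, the best previous guarantee for this setting, and for matroid rank utilities, was the factor 1/2 above.

**Results.** We prove that an exact PNE exists for every picking sequence and all *rank-separable* utilities (Section 3). This class contains additive utilities, copies with diminishing returns, and matroid rank utilities. The equilibrium, which we call the *deadline profile*, keeps the main properties of the bluff profile. It is unanimous, it is an equilibrium for all utilities consistent with the ordinal preferences, and it has the analogous efficiency and fairness guarantees (Section 4). Existence can fail once substitutes within a group have different values.

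The efficient algorithm does not survive unless PPAD has polynomial-time algorithms. With one copy of each item, the bluff profile takes linear time. With at most two copies, finding any PNE is PPAD-hard, even for two rounds of round-robin, and finding a unanimous one is PPAD-complete (Section 5). Markets show a similar jump between linear and separable concave utilities [17], but here the game is finite and the equilibria are pure and exact.

These results concern the mechanism of [4], in which any remaining item can be picked. The Harvard draft refuses a second seat and draws its order at random, and we do not claim existence for finite versions of that rule. For its continuum model, due to Budish and Cantillon [7], we prove that approximating equilibrium run-out times is PPAD-hard (Section 6). PPAD-hardness was known for course allocation by approximate competitive equilibrium [16].

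Our existence proof borrows the unanimous threat from [4], the use of run-out times as prices from [7], and continuous consumption from [5]. Finding a fractional equilibrium and then rounding it is also an established method [12, 15]. The new step is a rounding that preserves every supply constraint and every incentive constraint exactly.

## 2 Preliminaries

There are $n$ agents and a set $O$ of $m$ items. The picking sequence has $M\le m$ turns, and $P_i\neq\emptyset$ is the set of turns of agent $i$. The setting of [4] is $M=m$. A sequence is *recursively balanced* if it consists of rounds in which every agent moves once, the last round possibly incomplete. *Round-robin* uses the same order in every round.

Each agent reports a strict ranking of $O$. A profile is a PNE if no agent can increase his utility by changing his report. It is *unanimous* if all reports coincide.

A utility function $u_i$ is **rank-separable** if it has the following form. Agent $i$ partitions $O$ into *groups*. Each group $K$ carries a matroid with rank function $\rho_K$ and values $w(K,1)\ge w(K,2)\ge\dots\ge0$, and

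$$u_i(S)=\sum_K\ \sum_{j=1}^{\rho_K(S\cap K)}w(K,j).$$

Different agents may use different partitions and matroids, and we regard their groups as distinct objects. There are three main special cases.

- Singleton groups give additive utilities.
- If each group consists of the copies of one *type* of item and $\rho_K(S)=|S|$, we get copies with diminishing returns.
- A single group with all values 1 gives a matroid rank utility.

The pairs $(K,j)$ with $1\le j\le\rho_K(K)$ are the agent's *slots*. He has at most $m$ of them. A bundle $S$ *fills* $(K,j)$ if $\rho_K(S\cap K)\ge j$, so utility is the total value of the filled slots.

The agent's *ordinal preference* consists of his groups, his matroids, and a strict order $\succ_i$ on his slots with $(K,j)\succ_i(K,j+1)$. Values are *consistent* with it if they are nonnegative and nonincreasing along $\succ_i$.

**Example 1.** Let the sequence be 121, with items $a,a',b$, where $a'$ is a copy of $a$. Agent 1 values his first copy at 3, his second at 0, and $b$ at 2. Agent 2 values only $b$. Picking by largest marginal value gives agent 1 the bundle $\{a,a'\}$. Yet he can guarantee utility 5 by ranking $b$ first. So no PNE has the truthful outcome.

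The next lemma is essentially known [4, 6]. We include a proof for completeness.

**Lemma 1.** *Suppose all agents other than $i$ report $o_1,\dots,o_m$. Agent $i$ can obtain a bundle of $|P_i|$ items if and only if its items can be matched to his turns so that turn $t$ is matched to some $o_p$ with $p\ge t$.*

*Proof.* Let the turns be $t_1<t_2<\cdots$ and the positions of the items be $p_1<p_2<\cdots$. The condition says that $p_r\ge t_r$ for all $r$.

Another agent takes $o_p$ only after all earlier items have gone, and hence not before turn $p$. So if the condition holds, $i$ obtains the bundle by ranking it first, in order of position.

Conversely, suppose $i$ obtains the bundle and $p=p_r<t_r$. One of his $r$ items among $o_1,\dots,o_p$ is still available after turn $p$. The other agents have at least $p-r+1$ of the first $p$ turns, and so they take that many of these $p$ items. This leaves fewer than $r$ for $i$, a contradiction. ∎

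## 3 The Deadline Profile

The construction can be summarized as follows.

> *Give every item a deadline, and let each agent divide the time of his turns among his slots subject to these deadlines. Choose the deadlines so that demand nearly matches supply. Round to one item per turn, and let everybody report the resulting order.*

**Deadlines.** Let $T\in[0,M+1]^O$. For a group $K$, scan its items in some order of nonincreasing deadline, and keep each item that preserves independence. We call the resulting sequence $x_1,x_2,\dots$ a *greedy basis*. The deadline of slot $(K,j)$ is

$$\theta_{K,j}=T_{x_j}=\max\{s:\rho_K(\{o\in K:T_o\ge s\})\ge j\}.$$

It does not depend on how ties are broken. The $j$-th largest deadline in any independent subset of $K$ is at most $\theta_{K,j}$. Applying this to a maximal independent subset of each $S\cap K$ gives the following fact.

$(*)$ *The slots filled by a bundle $S$ can be matched to distinct items of $S$ so that $\theta_\sigma\ge T_o$ whenever $\sigma$ is matched to $o$.*

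**Schedules.** Agent $i$ owns the time $I_i=\bigcup_{t\in P_i}(t-1,t]$. A *schedule* assigns finitely many disjoint subintervals of $I_i$ to his slots and leaves the rest idle. Slot $\sigma$ must receive total time $z_\sigma\le1$, all of it no later than $\theta_\sigma$. The *greedy vector* $z(T)$ is the lexicographically largest such vector in the order $\succ_i$.

**Lemma 2.** *The greedy vector is computable in polynomial time and has the following properties.*

1. *It maximizes $\sum_\sigma w(\sigma)z_\sigma$ over all schedules, for all consistent values $w$.*
2. *If $z_{K,j+1}>0$, then $z_{K,j}=1$.*
3. $\|z(T)-z(T')\|_\infty\le2m\|T-T'\|_\infty$.

*Proof.* A vector $z\in[0,1]^{\text{slots}}$ comes from a schedule exactly when

$$\sum_{\sigma:\,\theta_\sigma\le s}z_\sigma\le|I_i\cap[0,s]|\quad\text{for all }s\ge0.$$

For sufficiency, serve the slots in order of deadline. The constraints are laminar, so they define a polymatroid. The greedy algorithm for polymatroids [9] computes $z(T)$ and gives (1).

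If (2) failed, some time could be moved from $(K,j+1)$ to the preferred slot $(K,j)$, whose deadline is no earlier.

For (3), let $\eta=\|T-T'\|_\infty$. Slot deadlines differ by at most $\eta$, so removing at most $\eta$ time from each slot turns a schedule for either vector into one for the other. By (1), the sum of the first $\ell$ coordinates of the greedy vector is the most time that the best $\ell$ slots can receive. These sums therefore differ by at most $m\eta$. Each coordinate is a difference of two such sums. ∎

A *plan* consists of deadlines $T$ and, for each group, a probability distribution over its greedy bases. Put

$$\lambda(K,o)=\sum_jz_{K,j}(T)\Pr[x_j=o],\qquad \lambda(o)=\sum_K\lambda(K,o),$$

where the last sum is over the groups of all agents. We call $\lambda(o)$ the *load* of $o$. Let $\varepsilon=1/(6m^2)$. A plan *clears* if $\lambda(o)\le1+\varepsilon$ for every $o$, and $\lambda(o)\ge1-\varepsilon$ whenever $T_o<M$.

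We use the following standard fact [10]. Suppose a self-map $F$ of a box is polynomial-time computable and has a Lipschitz constant of polynomial bit length. Then finding $T$ with $\|F(T)-T\|_\infty\le\delta$, for a given rational $\delta>0$, is in PPAD.

**Lemma 3.** *A clearing plan exists. If independence can be tested in polynomial time, finding one is in PPAD.*

*Proof.* Let $\delta=1/(30m^5)$. At each point $T$ of the $\delta$-grid on $[0,M+1]^O$, choose greedy bases by breaking ties by index, and let $D(T)$ be the vector of loads. Each agent uses $o$ for at most one slot, and that slot has deadline $T_o$. The sets $I_i$ are disjoint, so $0\le D_o(T)\le T_o$.

Extend $D$ affinely over each simplex of the standard (Kuhn) triangulation of the grid. The extension satisfies the same inequalities, is polynomial-time computable, and has a polynomially bounded Lipschitz constant. Hence

$$F_o(T)=\min\{M+1,\ T_o+1-D_o(T)\}$$

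maps the box to itself. By Brouwer's theorem there is a point $T^\circ$ with $\|F(T^\circ)-T^\circ\|_\infty\le\delta$, and finding one is in PPAD. It satisfies $D_o(T^\circ)\le1+\delta$ for all $o$, and $D_o(T^\circ)\ge1-\delta$ whenever $T^\circ_o<M$.

Write $T^\circ=\sum_\ell\mu_\ell T^\ell$ as a convex combination of the vertices of its simplex, each of which is within $\delta$ of $T^\circ$. Sort the coordinates of $T^\circ$, and cut the list wherever consecutive values differ by more than $2\delta$. Let $T$ be obtained by raising each coordinate to the largest value in its piece. Then $\|T-T^\ell\|_\infty\le2m\delta$, and $T_o>T_{o'}$ implies $T^\ell_o>T^\ell_{o'}$. So the greedy bases chosen at $T^\ell$ are also greedy bases for $T$.

Take the plan with deadlines $T$ that uses the bases of $T^\ell$ with probability $\mu_\ell$. By Lemma 2(3), its loads differ from $D(T^\circ)$ by at most $n\cdot2m\cdot2m\delta\le4m^3\delta$. Since $T\ge T^\circ$ and $\delta+4m^3\delta\le\varepsilon$, the plan clears. ∎

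Fix a clearing plan, and for each agent a schedule realizing his greedy vector $z$. We round using Edmonds' matroid intersection theorem [9]: the intersection of two matroid independence polytopes is the convex hull of the common independent sets, and a common independent set of maximum weight can be found in polynomial time.

**Lemma 4.** *With polynomially many steps and independence tests, we can find an ordering $o_1,\dots,o_m$ of $O$, and a matching of some turns $t$ to distinct slots $\sigma(t)$ of their owners, such that:*

1. *If $t$ is matched, then $\sigma(t)$ receives positive time in $(t-1,t]$, and $T_{o_t}=\theta_{\sigma(t)}$.*
2. *Every unmatched turn contains idle time of positive length. If $p$ is an unmatched turn or $p>M$, then $T_{o_p}\ge M$.*
3. *Every slot with $z_\sigma=1$ is matched.*
4. *The bundle $\{o_t:t\in P_i\}$ fills all matched slots of agent $i$.*

*Proof.* Ignore groups that receive no time. For every other group $K$, let $h=h_K$ be the largest index with $z_{K,h}>0$. By Lemma 2(2), $z_{K,j}=1$ for $j<h$. Define a vector $\xi$ on three kinds of elements:

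- a pair $(t,\sigma)$ has value equal to the time that $\sigma$ receives in $(t-1,t]$;
- a pair $(K,o)$ with $o\in K$ has value $\lambda(K,o)$;
- a dummy element $\ast_K$ has value $1-z_{K,h}$.

We first define a matroid $\mathcal N_K$, identifying $(K,o)$ with $o$. Add $\ast_K$ to the matroid of $K$ as a coloop, and truncate to rank $h$. Give each item $o$ weight $T_o$, and give $\ast_K$ weight $\theta_{K,h}$. The maximum-weight bases of a matroid are the bases of a matroid, and we call this one $\mathcal N_K$. Its bases are

- the independent sets of $h$ items with deadlines $\theta_{K,1},\dots,\theta_{K,h}$, and
- the independent sets of $h-1$ items with deadlines $\theta_{K,1},\dots,\theta_{K,h-1}$, together with $\ast_K$.

Draw a greedy basis from the plan, keep its first $h$ items, and replace $x_h$ by $\ast_K$ with probability $1-z_{K,h}$. The result is a basis of $\mathcal N_K$, and its expected incidence vector agrees with $\xi$.

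Now define two matroids on the support of $\xi$, each a direct sum of *blocks*. The first has the block $\mathcal N_K$, of capacity $h_K$, for each group, and a block of capacity one for each turn $t$, consisting of the elements $(t,\cdot)$. The second has a block of capacity one for each item $o$, consisting of the elements $(\cdot,o)$. It also has a block of capacity one for each slot $\sigma=(K,j)$ with $j\le h_K$, consisting of the elements $(\cdot,\sigma)$, together with $\ast_K$ if $j=h_K$. The vector $\xi/(1+\varepsilon)$ lies in both independence polytopes.

Call a block *required* if it belongs to a group, a slot, a turn without idle time, or an item with $T_o<M$. The total capacity $C$ of the required blocks is at most $2nm+2m\le4m^2$. The vector $\xi$ fills each of them exactly, except that it fills required item blocks to at least $1-\varepsilon$. Weight each element by the number of required blocks containing it. Then $\xi/(1+\varepsilon)$ has weight at least

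$$(C-m\varepsilon)(1-\varepsilon)\ge C-5m^2\varepsilon>C-1.$$

So a common independent set $J$ of maximum weight has weight $C$. That is, it fills every required block.

Match $t$ to $\sigma$ when $(t,\sigma)\in J$. For a group $K$, let $k=h_K-1$ if $\ast_K\in J$, and $k=h_K$ otherwise. The slot blocks are full, so exactly the slots $(K,1),\dots,(K,k)$ are matched. The group block is full, so $J$ selects $k$ independent items of $K$ with deadlines $\theta_{K,1},\dots,\theta_{K,k}$. Put the $j$-th of them at the turn matched to $(K,j)$. The item blocks ensure that no item is used twice. Put the unused items in the remaining positions arbitrarily.

Properties (1) and (4) hold by construction. Property (2) holds because the required turn and item blocks are full. For (3), note that $\ast_K$ is outside the support of $\xi$ when $z_{K,h}=1$. ∎

A **deadline profile** is a profile in which everybody reports an ordering given by Lemma 4. It allocates $o_t$ at turn $t$. Its construction uses only the ordinal preferences.

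**Theorem 1.** *For every picking sequence and all rank-separable utilities, a deadline profile exists. It is a PNE for all values consistent with the ordinal preferences.*

*Proof.* Existence follows from Lemmas 3 and 4. By Lemma 4(1) and (2), $T_{o_p}\ge t$ for every turn $t<p$. Hence

$$T_{o_p}\ge\min\{t,T_{o_t}\}\qquad\text{whenever }p\ge t.\tag{1}$$

Let $\Sigma$ be the set of matched slots of agent $i$. Suppose he deviates and obtains a bundle $S$, which fills the set of slots $\Sigma'$. Combining $(*)$, Lemma 1 and (1), we can match the slots of $\Sigma'$ to distinct turns of $i$ so that the slot $\sigma'(t)$ matched to $t$ satisfies

$$\theta_{\sigma'(t)}\ge\min\{t,T_{o_t}\}.$$

We modify his schedule, using a small $\eta>0$. In every turn $t\in P_i$, take $\eta$ units of the time given to $\sigma(t)$, or of idle time if $\sigma(t)$ is undefined. This is possible by Lemma 4(1) and (2). Give this time to $\sigma'(t)$, or leave it idle if $\sigma'(t)$ is undefined.

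The time taken is no later than $\min\{t,T_{o_t}\}$, so all deadlines are respected. The new vector is $z+\eta(\mathbf 1_{\Sigma'}-\mathbf 1_\Sigma)$. By Lemma 4(3), the slots of $\Sigma'\setminus\Sigma$ have $z_\sigma<1$. So for small $\eta$ we have a valid schedule.

Lemma 2(1) now gives $w(\Sigma')\le w(\Sigma)$. The left side is $u_i(S)$. By Lemma 4(4), the right side is at most his utility in the deadline profile. ∎

The proof relies on the fact that the value of a slot does not depend on which item fills it. Without this, the theorem fails even for gross substitutes. The next example is in the spirit of the submodular counterexample in [3].

**Example 2.** Let the sequence be 1221. Both agents value $a,b$ at 2 and $c,d$ at 1, but count only their best item from each group. Agent 1 has groups $\{a,c\},\{b,d\}$, and agent 2 has groups $\{a,d\},\{b,c\}$. The pairs worth at least 3 are $ab,ad,bc$ for agent 1 and $ab,ac,bd$ for agent 2.

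Agent 1 can obtain any pair containing the item that agent 2 ranks last. Agent 2 can obtain any pair avoiding the item that agent 1 ranks first. So in a PNE both would get at least 3, but no assignment achieves this.

## 4 Pareto Optimality and Fairness of the Deadline Profile

Agent $i$ weakly prefers $S$ to $S'$ *with respect to pairwise comparisons* if, for every $\ell$, the bundle $S$ fills at least as many of his best $\ell$ slots as $S'$ does. For additive utilities this is the relation used in [4]. An assignment is *envy-free up to one item* (EF1) if any envy toward another agent can be removed by deleting one item from that agent's bundle.

**Theorem 2.** *For rank-separable utilities, the outcome of a deadline profile is Pareto optimal with respect to pairwise comparisons among assignments that give each agent $i$ exactly $|P_i|$ items. If the sequence is recursively balanced, the outcome is also EF1.*

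*Proof.* Give an item or slot with deadline $s$ the price $\max\{0,M-s\}$. By Lemma 4, the total price of all items equals the total price of all matched slots. By $(*)$, a bundle costs at least as much as the slots it fills.

Let $\sigma'$ be an unmatched slot of $i$, so that $z_{\sigma'}<1$. Let $t\in P_i$ be unmatched, or matched to a slot worse than $\sigma'$. Then $\theta_{\sigma'}<\min\{t,T_{o_t}\}$, since otherwise moving a little time in turn $t$ to $\sigma'$ would improve the greedy vector. So $\sigma'$ has positive price, and it is strictly more expensive than $\sigma(t)$ if $t$ is matched.

Let $\Sigma$ be the matched slots of $i$. Suppose a weakly preferred bundle of $|P_i|$ items fills $\Sigma'\ne\Sigma$. Cancelling common slots in the definition gives an injection from $\Sigma\setminus\Sigma'$ to $\Sigma'\setminus\Sigma$ that sends each slot to a better one. If $\Sigma\setminus\Sigma'$ is nonempty, then $\Sigma'$ costs strictly more than $\Sigma$. Otherwise $\Sigma\subsetneq\Sigma'$, so $i$ has an unmatched turn, and the conclusion is the same. A Pareto improvement would therefore cost more than all items together, which is impossible.

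For EF1, the $r$-th turn of $i$ precedes the $(r+1)$-st turn of any other agent $i'$. Match the items of $i'$, except the first, to the initial turns of $i$, and match the remaining turns of $i$ to his own items. By Lemma 1, $i$ can obtain this bundle. By Theorem 1 it is worth no more than his own, and utilities are monotone. ∎

For matroid rank utilities, pairwise comparison is simply comparison of utilities. In that case the outcome is Pareto optimal in the ordinary sense among assignments with the same bundle sizes.

## 5 Complexity of Pure Nash Equilibria

A *network* is a directed graph in which every node has (in-degree, out-degree) equal to $(1,1)$, $(2,1)$ or $(1,2)$. We call the outgoing arcs of a node its first and, if present, its second. A *solution* labels each arc $0$, $1$ or $\bot$ so that the following hold at every node.

- **(N1)** If all incoming arcs are 0, all outgoing arcs are 1.
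- **(N2)** If some incoming arc is 1, all outgoing arcs are 0.
- **(N3)** If there are two outgoing arcs, at least one is not $\bot$.

Finding a solution is PPAD-hard. Indeed, Deligkas et al. [8, Corollary 2.3] prove that Pure-Circuit is PPAD-complete with NOT, NOR and PURIFY gates, when each variable is the output of exactly one gate and the input of exactly one gate. Regard gates as nodes and variables as arcs. The conditions on NOT and NOR are (N1) and (N2). A PURIFY gate must copy an input in $\{0,1\}$ to both outputs, and must always have an output in $\{0,1\}$. It is simulated by a $(1,1)$ node followed by a $(1,2)$ node.

To prove hardness for *every* PNE, we must limit the threats that the reports can contain. The following lemma uses a comparison of two runs like the one in [1].

**Lemma 5.** *Fix a profile for two rounds of round-robin with $m>M$, and an item $b$. Put a marker on $b$ and run the mechanism. Whenever an agent picks the marked item, move the marker to the remaining item that he ranks highest.*

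*Suppose $b$ is still available just after the first turn of agent $i$, and $i$ deviates by ranking $b$ first. Then every item that was available and unmarked at his second turn in the original run is available at that turn in the new run.*

*Proof.* Let $S$ and $S'$ be the available sets in the original and new runs, and let $f$ be the marked item. Just after the first turn of $i$, we have $S\setminus\{f\}\subseteq S'$. Consider a later turn of another agent, who picks $y$ in the original run.

If $y\ne f$, then $y\in S'$, so in the new run he picks $y$ or an item outside $S$. If $y=f$, then in the new run he picks the newly marked item or an item outside $S\setminus\{f\}$. In both cases the inclusion is preserved. ∎

The path of the marker does not depend on who deviates. We will exploit this by giving two agents the same opportunity, so that only one of them can be deterred.

**The construction.** For each arc $e$ of a network, create a set $B_e$ of eight single-copy items, nine agents called the *relays* of $e$, and two *lanes*. Each lane has its own types $a_1,\dots,a_8$, with two copies each. For $j=1,\dots,8$, it also has a single-copy item $h_j$ and three agents: *reader* $j$, *repeater* $j$ and *guard* $j$.

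Suppose $e$ enters node $v$. Relays 8 and 7 of $e$ *feed* one lane of the first outgoing arc of $v$, and relays 6 and 5 feed its other lane. If $v$ has a second outgoing arc, relays 4 and 3 feed one of its lanes, and relays 2 and 1 feed the other.

Utilities are additive across types, and a second copy is worthless. With $n$ the total number of agents, there are $2n$ single-copy *junk* items, worth 1 to everyone. The other nonzero values are listed below, omitting indices above 8.

| Agent | Values |
|---|---|
| reader $j$ in a lane of $e$ | $a_j$: 4; each item of $B_e$: 2 |
| repeater $j$ | $h_j$: 16; $a_j$: 8; $a_{j+1}$: 4; $a_{j+2}$: 2 |
| guard $j$ | $h_j$: 2 |
| relay of $e$ | each item of $B_e$: 8; if he feeds a lane, its $a_1$: 4 and its $a_2$: 2 |

*Stage $j$* of an arc consists of its two readers with index $j$, followed by its two repeaters with index $j$. The order of the agents lists stages $1,\dots,8$ of each arc in turn. Then come all guards and relays, with the relays of each arc in increasing order. The picking sequence runs through this order twice.

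The idea is that a reader takes an item of $B_e$ when he can afford to postpone $a_j$. This displaces a relay, whose demand makes postponing impossible on the next arc. The repeaters pass that signal along the lane.

Fix any PNE. Let $d_e$ be the number of items of $B_e$ taken by readers. A relay of $e$ is *displaced* if no item of $B_e$ is available at his first turn.

**Lemma 6.** *In this PNE the following hold.*

1. *Every agent ends with an item of the highest value available at his first turn. He holds no worthless item and no second copy. His second pick has the highest marginal value then available.*
2. *Repeater $j$ takes $h_j$ in round 1, and reader $j$ ends with exactly one copy of $a_j$.*
3. *All of $B_e$ is taken in round 1. Relays $1,\dots,8-d_e$ of $e$ take an item of $B_e$ at their first turn, and the others are displaced.*

*Proof.* (1) Let $\beta$ be the highest value available at the agent's first turn. Junk is available at every turn, so he can guarantee $\beta+1$. Positive values are powers of two, so two items worth less than $\beta$ give at most $\beta$. So does a bundle with a worthless item or a second copy. Finally, he can change his second pick without changing the run before it.

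(2) Only the repeater and his guard value $h_j$. By (1), it is available at the repeater's first turn and he ends with it. If it were available at the guard's first turn, the guard would end with it too. So the repeater takes it in round 1. Only readers and repeaters move before the first turn of reader $j$, and none of them takes $a_j$. Hence (1) gives him one copy.

(3) If an item of $B_e$ were available at the first turn of relay 9, all nine relays would end with one, which is impossible. So $B_e$ is exhausted in round 1, and a relay who finds such an item must take one at once. The readers, who move earlier, leave $8-d_e$ of them. ∎

**Lemma 7.** *If each lane of $e$ is fed by at least two displaced relays, then $d_e=0$.*

*Proof.* Fix a lane and two such relays. If $a_1$ were available at the first turn of the later one, both relays and reader 1 would end with a copy. So $a_1$ is gone by then. If $a_2$ is available at that turn, this relay ends with a copy. If not, some relay has already taken one. This proves the case $j=1$ of the following claim.

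*Type $a_j$ is gone before stage $j$ of round 2. If $j<8$, a copy of $a_{j+1}$ ends with a relay or with a repeater of index less than $j$.*

Assume the claim for some $j<8$. The other copy of $a_{j+1}$ goes to its reader, so repeater $j$ gets neither $a_j$ nor $a_{j+1}$. By Lemma 6(1), $a_{j+1}$ is gone at his second turn, which precedes stage $j+1$. If $j+2\le8$, only the reader of $a_{j+2}$ can have taken a copy of it so far, so repeater $j$ takes one. This proves the claim for $j+1$.

Every reader therefore takes his copy in round 1, and none takes an item of $B_e$. ∎

**Lemma 8.** *If neither lane of $e$ is fed by a displaced relay, then $d_e=8$.*

*Proof.* Call the copy of $a_j$ that does not go to reader $j$ the *spare*. The relays feeding these lanes take nothing from them in round 1, and they move after all stages in round 2. By induction on $j$, the spare of $a_j$ stays available until the second turn of repeater $j$, who takes it.

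Suppose $d_e<8$. Then some $b\in B_e$ is taken by no reader, so it is available until the relays move. Also, in some stage $j$ neither reader takes an item of $B_e$. Call these readers $R$ and $R'$, in order of play. Each has utility 5.

Put the marker of Lemma 5 on $b$. If the spare of $R$ is unmarked at his second turn, he can obtain $b$ and that spare, for utility 6. Otherwise the marker is on his spare, which he does not pick. It is then still there at the next turn, which belongs to $R'$. So $R'$ can obtain $b$ and his own spare. Both cases contradict equilibrium. ∎

**Theorem 3.** *Finding a PNE is PPAD-hard, even for two rounds of round-robin with at most two copies of each type, worthless second copies, and values in $\{0,1,2,4,8,16\}$. For rank-separable utilities with polynomial-time independence tests, finding a unanimous PNE is PPAD-complete.*

*Proof.* Given a PNE of the instance above, label $e$ with 1 if $d_e=8$, with 0 if $d_e=0$, and with $\bot$ otherwise. By Lemma 6(3), condition (N1) follows from Lemma 8, and (N2) follows from Lemma 7.

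A node with two outgoing arcs has a single incoming arc $e$. If $d_e\ge4$, relays 5 to 8 are displaced, so the first outgoing arc is labelled 0. If $d_e\le4$, relays 1 to 4 are not displaced, so the second is labelled 1. This gives (N3) and proves hardness.

Lemmas 3 and 4 and Theorem 1 reduce the search for a unanimous PNE to a problem in PPAD. A unanimous profile $o_1,\dots,o_m$ can also be checked in polynomial time. With $T_{o_p}=\min\{p,M\}$, the greedy vector is integral. By Lemmas 1 and 2 and $(*)$, its value is the utility of a best response. ∎

Utilities in the hard instances are integers no larger than 24. Hence it is also PPAD-hard to find a profile that gives every agent more than $23/24$ of his best-response utility. The instances have $M<m$. Giving $m-M$ final turns to an additional, indifferent agent shows that hardness persists when all items must be allocated, although the sequence is then no longer round-robin.

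## 6 The Course Draft with Random Priority

We now consider the model of Budish and Cantillon [7], with two rounds and finitely many classes of students. Courses have capacities. Each class is a continuum of mass 1 whose members share additive values for the courses.

A student submits a ranking of the courses and then draws a priority $s$ uniformly from $[0,1]$. At times $s$ and $2-s$ he receives his highest-ranked course that has not run out and that he does not already hold. The *run-out time* $\tau_c$ is the time at which course $c$ reaches capacity, or 2 if it never does. In an *equilibrium*, every ranking used by a positive mass of a class maximizes that class's expected utility given the run-out times. Equilibria exist by a fixed point argument [7].

**Theorem 4.** *In this model it is PPAD-hard to compute a vector that is within $1/100$, in every coordinate, of the run-out times of some equilibrium.*

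*Proof.* Given a network, create a course $a_v$ of capacity $\mathrm{out}(v)+\mathrm{in}(v)/2+1/10$ for each node $v$, and a course $b_e$ of capacity $1/2$ for each arc $e$. Three further courses $g,z,z'$ are too large to run out. Everybody values $z$ and $z'$ at 1. An arc $e$ from $v'$ to $v$ has two classes:

- *readers* value $a_{v'}$ at 201, and value $b_e$ at $w_e=3$ if $e$ is the first outgoing arc of $v'$ and at $w_e=11$ otherwise;
- *relays* value $g,b_e,a_v$ at $4,3,2$.

All other values are 0. Fix an equilibrium. We ignore sets of priorities of measure zero.

*Relays.* Write $a=a_v$ and $b=b_e$. One of the following rankings gives a relay, for every priority $s$, the best two courses available at time $s$:

- $b,g,\dots$ if $\tau_b\ge1$;
- $b,a,g,z,\dots$ if $\tau_b<1$ and $\tau_a\le2-\tau_b$;
- $b,g,a,\dots$ if $\tau_b<1$ and $\tau_a>2-\tau_b$.

So every optimal ranking does the same. A relay gets $g$ together with $b$ if $s<\tau_b$, with $a$ if $\tau_b<s<\tau_a$, and with $z$ or $z'$ otherwise. In particular, $\tau_b\le1/2$.

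*Readers.* Now write $a=a_{v'}$. Call the ranking $a,b,z,z',\dots$ *cautious*, and call $b,a,z,z',\dots$ *bold*. Course $b$ is never available at a second pick.

A reader who ranks $a$ above $b$ cannot get $b$ when $s<\tau_a$. So at every priority he does no better than the cautious ranking. A reader who ranks $b$ above $a$ cannot pick $a$ first when $s<\tau_b$. So at every priority he does no better than the bold ranking. A bundle with the same utility as a cautious or bold bundle equals that bundle, up to exchanging $z$ and $z'$. We may therefore assume that every reader is cautious or bold.

It follows that nobody takes a worthless course. By time $1/2$, a mass of at most $(\mathrm{out}(v)+\mathrm{in}(v))/2$ has taken $a_v$, so $\tau_{a_v}>1/2$ for every $v$. If a fraction $f_e$ of the readers of $e$ is bold, then

$$\tau_{b_e}=\frac1{2(1+f_e)}\in\Big[\frac14,\frac12\Big].$$

Put $\gamma_v=2-\tau_{a_v}$. On an arc $e$ leaving $v$, the expected gain of the bold ranking over the cautious one is

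$$(w_e-1)\,\tau_{b_e}-200\min\{\gamma_v,\tau_{b_e}\}.$$

This forces the following values of $f_e$.

| Arc $e$ leaving $v$ | $f_e=1$ if | $f_e=0$ if |
|---|---|---|
| first | $\gamma_v<1/400$ | $\gamma_v>1/200$ |
| second | $\gamma_v<1/80$ | $\gamma_v>1/40$ |

*Decoding.* Label $e$ with 1 if the estimate of $\tau_{b_e}$ is at most 0.26, with 0 if it is at least 0.49, and with $\bot$ otherwise. If $f_e\in\{0,1\}$, the label is $f_e$. Conversely, label 1 implies $\tau_{b_e}\le0.27$, and label 0 implies $\tau_{b_e}\ge0.48$. Condition (N3) holds because $\gamma_v>1/200$ or $\gamma_v<1/80$.

The mass taking $a_v$ is at most

$$W_v=\mathrm{out}(v)+\sum_{e\text{ entering }v}(1-\tau_{b_e}).$$

If all incoming arcs are labelled 0, then $W_v\le\mathrm{out}(v)+\mathrm{in}(v)/2+0.04$, which is below capacity. So $\gamma_v=0$, and (N1) follows.

If some incoming arc is labelled 1, then $W_v\ge\mathrm{out}(v)+\mathrm{in}(v)/2+0.23$. Suppose $\gamma_v\le1/40$. Then everyone counted in $W_v$ gets $a_v$, except for a mass of at most $2\gamma_v\le0.05$ of bold readers. This exceeds the capacity. So $\gamma_v>1/40$, and (N2) follows. ∎

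## 7 Conclusion

Sequential allocation has an exact, ordinal pure Nash equilibrium for all rank-separable utilities, even though the truthful outcome may no longer be sustainable. A second copy of an item is already enough to take equilibrium computation from linear time to PPAD-hardness.

Our reductions use many agents and several distinct values. It remains open whether an equilibrium can be found in polynomial time for a fixed number of agents, or for matroid rank utilities.
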